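# Rank product-PCA and the exact minimax limit of partition-based PCA for single-spike elliptical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product-PCA (Hung and Huang, 2023) seeks robustness by splitting the sample and combining the block covariance matrices, without down-weighting any observation. We determine how much any method of this kind can achieve when the scatter matrix has one eigenvalue $\lambda>1$ and all others equal to one, the number $m\ge2$ of blocks is fixed, and $p/n\to c\in(0,\infty)$. Our main result is the exact minimax accuracy for the leading eigenvector over all elliptical distributions with no atom at the center. No moments are assumed. When $mc\le1$, this accuracy is positive if and only if $(m-1)(\lambda-1)^2>3\lambda$, which for two halves means $\lambda>(5+\sqrt{21})/2$. Without splitting, no fixed $\lambda$ suffices. The limit is attained by a rank version of product-PCA that uses only the ordered eigenvectors of the blocks and does not know $\lambda$. Under each fixed normal scale mixture, possibly contaminated by isotropic outliers, the same estimator is asymptotically the best function of the block covariance matrices. For normal data it has exactly the limiting accuracy of PCA.

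## 1. Introduction

Principal component analysis (PCA) estimates the directions of largest variation by the leading eigenvectors of the sample covariance matrix. Let $X\in\mathbb R^p$ have known center $0$ and scatter matrix
$$\Sigma=I+\theta\gamma\gamma^\top,\qquad \|\gamma\|=1,\qquad \lambda=1+\theta>1 .$$
We measure the accuracy of a unit vector $\widetilde\gamma$ by its *overlap* $(\widetilde\gamma^\top\gamma)^2$. Throughout, $\lambda$ is fixed and $p/n\to c\in(0,\infty)$. For normal data, the overlap of PCA converges to
$$q_{\rm pca}=\frac{(\theta^2-c)_+}{\theta^2+c\theta}$$
(Paul, 2007; Benaych-Georges and Nadakuditi, 2011). Outlying observations can create larger eigenvalues and push the signal out of first place.

Hung and Huang (2023), building on the cross-data-matrix PCA (CDM-PCA) of Yata and Aoshima (2010), proposed to protect the ordering by partitioning the data. Split $n=mN$ observations into a fixed number $m\ge 2$ of blocks of size $N$, and let $S_j=N^{-1}\sum_{i\in\text{block }j}X_iX_i^\top$. Their product-PCA (PPCA) takes $m=2$ and uses the singular vectors of $S_1^{1/2}S_2^{1/2}$. They showed that it matches PCA for fixed $p$ and for sufficiently strong spikes. They also identified a gain in ordering-robustness, of second order in the amount of contamination.

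We call a unit vector *partition-based* if it is a possibly randomized function of $(S_1,\dots,S_m)$. This class contains PCA, CDM-PCA, PPCA, the distributed PCA of Fan et al. (2019), and the $\phi$-PCA family of Hung et al. (2025). We ask how much robustness the class can offer, and whether its most robust member must lose efficiency. We write
$$\kappa=\frac m{m-1},\qquad \beta=\lim\frac Np=\frac1{mc},\qquad b=\min(\beta,1).$$

### 1.1. Motivating examples

**Example 1.1.** Let $X$ be multivariate $t$ with any fixed degrees of freedom. The limiting spectrum of the pooled sample covariance matrix leaves no gap for the signal, and $\gamma$ is spread over many eigenvectors. Theorem 6 below shows that no function of this matrix has a nonzero limiting overlap, however large $\lambda$ is. Reordering its eigenvectors therefore cannot help.

**Example 1.2.** Take one block of normal data and multiply each observation by an arbitrary positive constant. The eigenvalues of $S_j$ may now be meaningless, but the *order* of its eigenvectors is not. Lemma 2 shows that, for $u\le b$, the leading $up$ eigenvectors asymptotically capture at least the fraction
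$$\frac{\lambda u}{1+\theta u}$$
of $\|\gamma\|^2$. They capture only the fraction $u$ of a random direction. Thus every block ranks $\gamma$ higher than chance, and one can look for the direction on which the rankings agree.

### 1.2. Contribution and organization

We turn Example 1.2 into an estimator, *rank product-PCA* (RPPCA), and prove two optimality properties in the single-spike model.

**(A)** Under every fixed normal scale mixture, with or without isotropic outliers, RPPCA attains the largest limiting overlap of any partition-based estimator. For normal data this value is $q_{\rm pca}$.

**(B)** Over elliptical data with arbitrary positive radii, RPPCA attains the minimax overlap among partition-based estimators. This value solves an explicit scalar equation. For $m=2$ and $c\le1/2$, it is positive exactly when $\lambda>(5+\sqrt{21})/2$.

The closest earlier work is the following. Hung, Yeh and Huang (2024) studied PPCA with weak spikes, assuming independent coordinates with four moments. Its threshold is $\{1+c+(c^2+4c)^{1/2}\}^{1/2}$, which exceeds the threshold $1+\sqrt c$ of PCA, so PPCA does lose efficiency in this regime. Hung et al. (2025) compared arithmetic, geometric and harmonic means of the blocks under infinitesimal contamination and recommended the harmonic mean. Our results allow outliers of any size and proportion, and they compare all functions of the blocks.

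For a single additively spiked matrix with rotationally invariant noise, Barbier et al. (2024) derived information limits by the replica method; see Chen et al. (2026) for rectangular matrices. Dudeja, Liu and Ma (2024) found the best algorithm in a broad iterative class. The density ratio $\varphi$ in Lemma 1 is the counterpart of their function $\phi$. Sharp thresholds for several views with Gaussian noise are studied by Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026). In our problem the noise law is unknown, its spectrum may be unbounded, and the likelihood of $S_j$ has no closed form.

Section 2 defines RPPCA and establishes (A). Section 3 establishes (B), and Section 4 discusses the scope of the results. The proofs are in the Appendix.

## 2. The Proposed Method: Rank Product-PCA

Let $u_{j1},\dots,u_{jp}$ be the eigenvectors of $S_j$, in descending order of the eigenvalues. In an eigenspace of dimension above one, such as the null space, take a uniformly random orthonormal basis. Define the *rank matrix*
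$$R_j=\sum_{i=1}^p\frac ip\,u_{ji}u_{ji}^\top .$$
Given score functions $a_j$ on $[0,1]$ with $\int a_j=0$, put $Y_j=a_j(R_j)$. We look for vectors satisfying
$$x_j=\sum_{k\ne j}Y_kx_k\quad(j=1,\dots,m),\qquad v=\sum_{k=1}^mY_kx_k,\qquad\|v\|=1. \tag{1}$$
For $m=2$, the vectors $x_1$ and $x_2$ are eigenvectors of $Y_2Y_1$ and $Y_1Y_2$, and $v=x_1+x_2$. This is the product construction of CDM-PCA and PPCA, with the eigenvalues replaced by centered rank scores. For general $m$, (1) is an eigenvector equation of non-backtracking type (cf. Krzakala et al., 2013). Any nonzero real eigenvalue can be made equal to one by rescaling the scores.

To choose the scores, we measure how well the $x_j$ agree with their mean $\bar x=v/\kappa$:
$$\widehat q=1-\kappa\sum_{j}\|x_j-\bar x\|^2=\kappa\sum_jx_j^\top Y_jx_j. \tag{2}$$
Let $\mathcal A_K$ be the set of continuous functions that are linear between consecutive multiples of $2^{-K}$ and satisfy $\int a=0$ and $(m-1)\int a^2\le1-1/K$. It is a compact subset of a finite-dimensional space.

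---
**Algorithm (RPPCA)**

1. Split the data into $m$ equal blocks and compute $R_1,\dots,R_m$.
2. Among the solutions of (1) with $a_1,\dots,a_m\in\mathcal A_K$, choose one that maximizes $\widehat q$.
3. Report $\widehat\gamma=v$ and $\widehat q$. If there is no solution, report any unit vector and $\widehat q=0$.

---

The first result says that $\widehat q$ is an asymptotic lower confidence bound for the overlap. It needs only a symmetry assumption, which holds in both of our models below.

**(I)** Given $\gamma$, the law of $(S_1,\dots,S_m)$ equals that of $(O_1S_1O_1^\top,\dots,O_mS_mO_m^\top)$ for all orthogonal matrices $O_j$ that fix $\gamma$.

**Theorem 1.** *There is a sequence $K_p\to\infty$, depending only on $p$ and $m$, such that RPPCA with $K=K_p$ satisfies*
$$P\{\widehat q>(\widehat\gamma^\top\gamma)^2+1/K_p\}\le1/K_p$$
*under every law obeying (I).*

From now on $K=K_p$. To study efficiency, we use the following mixture model.

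**(M)** The pairs $(w_i,\vartheta_i)$ are i.i.d. from a fixed law $H$ on $(0,\infty)\times[0,\bar\vartheta]$, where $\bar\vartheta<\infty$. Given these pairs, the $X_i$ are independent $N\{0,w_i(I+\vartheta_i\gamma\gamma^\top)\}$.

No moment of $w$ is assumed. Taking $\vartheta\equiv\theta$ gives all normal scale mixtures, including the $t$ and Cauchy distributions. Observations with $\vartheta_i=0$ are isotropic outliers that carry no signal.

Let $(w,\vartheta)\sim H$. Let $\mu$ be the generalized Marčenko–Pastur law whose Stieltjes transform $s(z)=\int(x-z)^{-1}d\mu(x)$ satisfies
$$1+zs=\beta E(\tau),\qquad \tau=\frac{ws}{\beta+ws}. \tag{3}$$
The function $s$ extends continuously from the upper half-plane to $(0,\infty)$. Put $U=\{x>0:\operatorname{Im}s(x)>0\}$ and $\Psi=\beta E(\vartheta\tau)$. Define
$$\varphi(x)=\frac{|1+\Psi(x)|^2}{1+\beta E(\vartheta|\tau|^2)}\quad(x\in U),\qquad \varphi(0)=1+\beta E(\vartheta),\qquad \varphi=0\ \text{ elsewhere}. \tag{4}$$

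**Lemma 1.** *Assume (M), and let $S$ be the covariance matrix of a block with $N/p\to\beta$. There is a probability measure $\nu$ on $[0,\infty)$ with Stieltjes transform $s/(1+\Psi)$, and $d\mu=\varphi\,d\nu$. For every bounded measurable $f$ that is continuous at $\nu$-almost every $x>0$,*
$$p^{-1}\operatorname{tr}f(S)\to\int f\,d\mu,\qquad \gamma^\top f(S)\gamma\to\int f\,d\nu$$
*in probability. The function $\varphi$ is one such $f$.*

For any probability measures with $d\mu=\varphi\,d\nu$ and $\varphi$ bounded, define
$$G(q)=\int\frac{d\mu}{(1-q)\varphi+q/\kappa},\qquad q_m(\mu,\nu)=\max\{q\in[0,1]:G(q)\le1\}. \tag{5}$$
Let $\chi^2=\int\varphi^{-1}d\nu-1\in[0,\infty]$. We write $q_m(H)$ for the value (5) at the pair in Lemma 1.

**Theorem 2 (Efficiency).** *Assume (M), with $m\ge2$ fixed and $\gamma$ uniform on the unit sphere.*

*(a) The overlap of RPPCA converges in probability to $q_m(H)$.*

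*(b) Every partition-based $\widetilde\gamma$ satisfies $P\{(\widetilde\gamma^\top\gamma)^2>q_m(H)+\varepsilon\}\to0$ for each $\varepsilon>0$. This remains true if $\widetilde\gamma$ may also use $H$ and all the pairs $(w_i,\vartheta_i)$.*

*(c) $q_m(H)>0$ if and only if $(m-1)\chi^2>1$.*

**Corollary 3.** *For normal data with covariance proportional to $\Sigma$, we have $q_m(H)=q_{\rm pca}$ for every $m\ge2$.*

Thus RPPCA loses nothing to PCA on clean data, even when the spike is weak. Under (M) it is also never asymptotically worse than PPCA, CDM-PCA or any matrix mean of the same blocks.

## 3. The Robustness of RPPCA

### 3.1. Perturbation mechanism

We now remove every restriction on the sizes of the observations.

**(E)** $X_i=\rho_i\Sigma^{1/2}Z_i$, where the $Z_i$ are i.i.d. uniform on the unit sphere, and $(\rho_1,\dots,\rho_n)$ is any positive random vector independent of them.

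The radii may be dependent, may change with $n$, and may behave differently in different blocks. Model (E) contains every elliptical distribution with scatter $\Sigma$ and no atom at the origin. It also allows any number of arbitrarily inflated observations, in one block or in all of them.

Let $\nu_{n,j}=\sum_i(\gamma^\top u_{ji})^2\delta_{i/p}$. This measure records where block $j$ ranks the signal.

**Lemma 2 (Ordering lemma).** *Uniformly over (E),*
$$\inf_{0\le u\le b}\Big\{\nu_{n,j}([0,u])-\frac{\lambda u}{1+\theta u}\Big\}\ge-o_P(1).$$

The extremal case is the measure $\nu_*$ on $[0,1]$ with density $1/\varphi_*$, where
$$\varphi_*(u)=\frac{(1+\theta u)^2}{\lambda}\quad(u\le b),\qquad \varphi_*(u)=1+\theta b\quad(u>b).$$
Let $q_m^*=q_m(\mathrm{Leb},\nu_*)$. Explicitly, $q_m^*$ is the largest $q\in[0,1]$ such that
$$G_*(q)=\int_0^b\frac{du}{(1-q)(1+\theta u)^2/\lambda+q/\kappa}+\frac{1-b}{(1-q)(1+\theta b)+q/\kappa}\le1 .$$

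### 3.2. Minimax ordering-robustness

The next theorem is our main result.

**Theorem 4.** *Fix $m\ge2$ and $\lambda>1$, and let $p/n\to c\in(0,\infty)$.*

*(a) For each $\varepsilon>0$, RPPCA satisfies $P\{(\widehat\gamma^\top\gamma)^2\ge q_m^*-\varepsilon\}\to1$, uniformly over $\gamma$ and over (E).*

*(b) Let $H_L$ be the mixing law with $\vartheta\equiv\theta$ and $\log w$ uniform on $[0,L]$. Then $q_m(H_L)\to q_m^*$ as $L\to\infty$.*

*(c) With the supremum taken over all partition-based estimators,*
$$\lim_{n\to\infty}\ \sup_{\widetilde\gamma}\ \inf_{\gamma,\ \mathrm{(E)}}E(\widetilde\gamma^\top\gamma)^2=q_m^* .$$

The competitors in (c) may use $\lambda$ and all the block eigenvalues. RPPCA uses neither. In the worst case, therefore, the ordered eigenvectors carry all the useful information in the block covariance matrices.

**Corollary 5.** *We have $q_m^*>0$ if and only if*
$$\frac{\lambda^2\{1-(1+\theta b)^{-3}\}}{3\theta}+\frac{1-b}{(1+\theta b)^2}>\frac m{m-1}.$$
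*For any $c$ and $m\ge2$, this holds for all large $\lambda$. When $mc\le1$, it reduces to*
$$(m-1)(\lambda-1)^2>3\lambda .$$
*For fixed $c$ and $\lambda$, $q_m^*\to q_{\rm pca}$ as $m\to\infty$.*

When $mc\le1$, the critical values of $\lambda$ for $m=2,3,5$ are about $4.79$, $3.19$ and $2.32$. Without splitting, the critical value is infinite.

**Theorem 6.** *Assume (M), with $\gamma$ uniform on the sphere. Suppose that $w$ has a continuous positive density on $(0,\infty)$, as it does for the multivariate $t$. Then $E(\widetilde\gamma^\top\gamma)^2\to0$ for every unit vector $\widetilde\gamma$ that depends only on the pooled matrix $m^{-1}\sum_jS_j$.*

## 4. Discussion

In the single-spike model, one estimator is both minimax over (E) and efficient at every fixed law in (M), among partition-based methods. We close with some limits of these results.

- **Access to the observations.** If the raw data may be reweighted, dividing each observation by its norm removes the radii (Locantore et al., 1999). Our upper bounds concern methods that see only block covariance matrices, which is the setting of PPCA and of one-round distributed PCA.
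- **Several spikes.** We treat one spike over a flat noise spectrum. General eigen-subspaces are not covered, nor are outliers that share a preferred direction.
- **Finite samples.** The proof gives the existence of $K_p$ but no rate. We have not studied the numerical performance of RPPCA.

## Appendix: Proofs

Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. We write $\Pi=I-\gamma\gamma^\top$. A sequence of block indices is *alternating* if neighboring indices differ.

### A.1. The function $G$

Call $q\in(0,1)$ *attainable* for $(\mu,\nu)$ if some bounded measurable $r$ satisfies
$$\int r\,d\mu=1,\quad\int r\,d\nu=\kappa,\quad\int r^2d\mu<\kappa,\quad q\int r^2d\nu+\kappa(1-q)\int r^2d\mu<\kappa^2. \tag{6}$$

**Lemma 3.** *In the setting of (5), $G<1$ on $(0,q_m)$ and $G>1$ on $(q_m,1]$. Moreover, $q_m>0$ if and only if $(m-1)\chi^2>1$. Every $q\in(0,q_m)$ is attainable, with $r$ a function of $\varphi$.*

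*Proof.* The function $G$ is continuous and strictly convex, with $G(0)=\nu(\varphi>0)\le1<\kappa=G(1)$. This gives the first claim. If $G(0)<1$, then $q_m>0$ and $\chi^2=\infty$. If $G(0)=1$, then $G'(0+)=1-(1+\chi^2)/\kappa$, which is negative exactly when $(m-1)\chi^2>1$.

Suppose $q_m>0$, and take $r=\{(1-q_m)\varphi+q_m/\kappa\}^{-1}$. Then $\int r\,d\mu=G(q_m)=1$ and
$$r\,\{q_m\,d\nu+\kappa(1-q_m)\,d\mu\}=\kappa\,d\nu .$$
Integrating gives $\int r\,d\nu=\kappa$. Integrating against $r$ gives equality in the last condition of (6) at $q=q_m$. Since $r$ is not $\nu$-a.e. constant, $\int r^2d\nu>\kappa^2$, and hence $\int r^2d\mu<\kappa$. The last condition is affine in $q$, so it is strict for $q<q_m$. ∎

This proves Theorem 2(c).

### A.2. Alternating products

The next lemma is a form of asymptotic conditional freeness; compare Cébron, Dahlqvist and Gabriel (2022). We prove it by the conditioning method used for message passing algorithms (Rangan, Schniter and Fletcher, 2019).

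**Lemma 4.** *Let $O_1,\dots,O_m$ be independent and Haar distributed on the orthogonal matrices that fix $\gamma$. Let $j_1,\dots,j_l$ be alternating, with $l\ge2$. Let $M_1,\dots,M_l$ be deterministic symmetric matrices of bounded norm with $\operatorname{tr}(M_i)/p\to0$, and put $M_i'=O_{j_i}M_iO_{j_i}^\top$. Then*

*(a) $\gamma^\top M_l'\Pi M_{l-1}'\Pi\cdots\Pi M_1'\gamma\to0$;*

*(b) $\gamma^\top M_l'\cdots M_1'\gamma-\prod_i\gamma^\top M_i\gamma\to0$ and $p^{-1}\operatorname{tr}(M_l'\cdots M_1')\to0$.*

*Proof.* Work in $\gamma^\perp$. Put $\eta_0=\Pi M_l'\gamma$, $\eta_1=\Pi M_1'\gamma$, and $\eta_i=\Pi M_i'\eta_{i-1}$ for $2\le i<l$. We show that, for $i\ge2$, the projection of $\eta_i$ on $\operatorname{span}(\eta_0,\dots,\eta_{i-1})$ tends to zero. By independence, the same is true for $i=1$ when $j_1\ne j_l$.

Reveal the Haar matrices only on the vectors needed to compute $\eta_0,\eta_1,\dots$ in turn. Given what has been revealed, each matrix is a Haar isometry between the orthogonal complements of its revealed domain and range.

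Before step $i$, the revealed range of $O=O_{j_i}$ lies in $\operatorname{span}(\eta_0,\dots,\eta_{i-2})$, because $j_{i-1}\neq j_i$. For $i=2$ this range is trivial unless $j_2=j_l$, and in that case $j_1\ne j_l$. By induction, $\eta_{i-1}$ is asymptotically orthogonal to the revealed range. Hence $O^\top\eta_{i-1}=\|\eta_{i-1}\|e+o_P(1)$, where $e$ is a uniform unit vector orthogonal to the revealed domain.

The vector $\Pi M_ie$ is asymptotically orthogonal to that domain, which has bounded dimension. It is also asymptotically orthogonal to $e$, since $\operatorname{tr}(M_i)/p\to0$. Therefore, up to $o_P(1)$, the vector $\eta_i$ has a conditionally uniform direction in a subspace of bounded codimension. This completes the induction. Part (a) is the statement $\eta_0^\top\eta_{l-1}\to0$.

For the first claim of (b), insert $I=\gamma\gamma^\top+\Pi$ between the factors and apply (a). The second claim is the asymptotic freeness of independently Haar-rotated matrices on $\gamma^\perp$ (Collins and Śniady, 2006). ∎

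### A.3. Proof of Theorem 1, and existence of good scores

By (I) and conditioning, it suffices to treat the *canonical model* $R_j=O_jR_j^0O_j^\top$. Here the $R_j^0$ are deterministic rank matrices and the $O_j$ are as in Lemma 4. The measures $\nu_{n,j}$ are then deterministic.

Fix $K$ and any sequence of canonical models. For fixed length, the matrix products below are Lipschitz in the scores with respect to the supremum norm. By compactness, their limits hold uniformly over $\mathcal A_K^m$.

**Step 1: the noise part has spectral radius below one.** Let $C_j$ be the compression of $Y_j$ to $\gamma^\perp$. Let $\mathbb D$ be the block matrix whose $(j,k)$ block is $1_{j\ne k}C_k$. We claim that $\|\mathbb D^l\|\le1/2$ w.h.p., for some $l=l(K,m)$.

By interlacing, the ordered eigenvalues of $C_j$ converge uniformly to the increasing rearrangement of $a_j$, which is continuous. The eigenvectors of $C_j$ are Haar distributed. Following Collins and Male (2014), we may thus couple $C_j$, up to $o_P(1)$ in norm, with a fixed continuous function of a GOE matrix, independently over $j$. Schultz (2005) proved that the norm of any polynomial in independent GOE matrices converges to the norm of that polynomial in free semicircular variables. By polynomial approximation, it suffices to bound the blocks of $\mathbb D^l$ when the $C_j$ are free centered variables with variances at most $\sigma^2=(1-1/K)/(m-1)$.

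We use the argument of Haagerup (1979). On the free product Hilbert space, let $P_j$ be the projection on the tensors whose first index is $j$. Then
$$C_j=c_j+n_j+c_j^*,\qquad c_j=P_jC_j(1-P_j),\quad n_j=P_jC_jP_j,\quad \|c_j\|\le\sigma .$$
Split $\mathbb D=\mathbf c+\mathbf n+\mathbf c'$ accordingly. Since $P_jP_k=0$ for $j\ne k$, the products $\mathbf c'\mathbf c$, $\mathbf c'\mathbf n$, $\mathbf n\mathbf c$ and $\mathbf n^2$ vanish. So $\mathbb D^l$ is a sum of $2l+1$ terms of the form $\mathbf c^i\mathbf c'^{\,l-i}$ or $\mathbf c^i\mathbf n\mathbf c'^{\,l-1-i}$.

Each block of $\mathbf c^i$ is a sum of at most $(m-1)^i$ operators with orthogonal ranges and norms at most $\sigma^i$. Its norm is therefore at most $(1-1/K)^{i/2}$. The blocks of $\mathbf c'^{\,i}$ are adjoints of such sums. Hence $\|\mathbb D^l\|\le C_{K,m}\,l\,(1-1/K)^{(l-1)/2}$ in the free model, and the claim follows.

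**Step 2: the form of a solution.** Write $x_j=\alpha_j\gamma+\xi_j$ with $\xi_j\perp\gamma$. The component of (1) in $\gamma^\perp$ is
$$\xi_j=\sum_{k\ne j}(\alpha_k\Pi Y_k\gamma+C_k\xi_k).$$
By Step 1, this determines $\xi$ as a linear function of $\alpha$, through a geometrically convergent Neumann series. Each term in the series for $\xi_j$ has the form $\alpha_{j_1}C_{j_l}\cdots C_{j_2}\Pi Y_{j_1}\gamma$, where $j_1,\dots,j_l,j$ is alternating.

Let $h$ be $a_j$ or $a_j^2$. Truncate the series and apply Lemma 4(a), with $h(R_j)-\int h$ as an end factor or a middle factor. This gives
$$\begin{aligned}\gamma^\top h(R_j)x_j&=\alpha_j\int h\,d\nu_{n,j}+o_P(1)\|\alpha\|,\\ x_j^\top h(R_j)x_j&=\alpha_j^2\int h\,d\nu_{n,j}+\|\xi_j\|^2\int h+o_P(1)\|\alpha\|^2.\end{aligned} \tag{7}$$

**Step 3: the confidence bound.** For a solution of (1), put $\omega=\gamma^\top v$ and $d_j=\gamma^\top Y_jx_j$. Then $\sum_jd_j=\omega$ and $\alpha_j=\omega-d_j$. Since $\int a_j=0$, (7) gives $x_j^\top Y_jx_j=\alpha_jd_j+o_P(1)\|\alpha\|^2$. By (2),
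$$\widehat q=\omega^2-\kappa\sum_j(d_j-\omega/m)^2+o_P(1)\|\alpha\|^2. \tag{8}$$
Also $\|\alpha\|^2=m\omega^2/\kappa^2+\sum_j(d_j-\omega/m)^2$. Thus $\widehat q\le\omega^2+o_P(1)$, simultaneously for all solutions.

Let $e_p(K)$ be the supremum, over canonical models, of the probability that some solution has $\widehat q>\omega^2+1/K$. The sequence of models was arbitrary, so $e_p(K)\to0$ for each $K$. Take $K_p$ to be the largest $K\le p$ with $e_p(K)\le1/K$. This proves Theorem 1. ∎

**Lemma 5.** *Consider canonical models with $\nu_{n,j}\to\nu_j$ weakly. If $q$ is attainable for each pair $(\mathrm{Leb},\nu_j)$, then RPPCA has overlap at least $q-o_P(1)$.*

*Proof.* Let $r_j$ satisfy (6) for $(\mathrm{Leb},\nu_j)$. Dyadic piecewise linear functions are dense in $L^2(\mathrm{Leb}+\nu_j)$, and the two linear constraints in (6) are linearly independent. So we may take $r_j$ to be dyadic piecewise linear. Put $a_j=r_j-1$. Then $\int a_j\,d\nu_j=1/(m-1)$. For some fixed $K$, we have $\varrho a_j\in\mathcal A_K$ for all $\varrho$ near one.

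Use the scores $\varrho a_j$, and eliminate $\xi$ as in Step 2. The remaining equations are $\alpha_j=\sum_{k\ne j}d_k$. By (7), this linear system in $\alpha$ has determinant
$$(1-\varrho)\{1+\varrho/(m-1)\}^{m-1}+o_P(1),$$
uniformly in $\varrho$. The determinant is continuous in $\varrho$, so w.h.p. it vanishes at some $\varrho=1+o_P(1)$.

A nonzero solution satisfies $\alpha_j=\omega/\kappa+o_P(1)\|\alpha\|$. In particular $v\ne0$, and we can normalize so that $\|v\|=1$. Then $d_j=\omega/m+o_P(1)$, and (8) gives $\widehat q=\omega^2+o_P(1)$.

Since $v=x_j+Y_jx_j$, (7) also yields
$$1=\frac{\omega^2}{\kappa^2}\int r_j^2d\nu_j+\|\xi_j\|^2\int r_j^2+o_P(1),\qquad x_j^\top v=\frac{\omega^2}\kappa+\|\xi_j\|^2+o_P(1).$$
The average of the $x_j^\top v$ is $1/\kappa$. So some $j$ has $\|\xi_j\|^2\le(1-\omega^2)/\kappa+o_P(1)$, and for this $j$,
$$\kappa^2\le\omega^2\int r_j^2d\nu_j+\kappa(1-\omega^2)\int r_j^2+o_P(1).$$
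By (6), this rules out $\omega^2\in[0,q]$ w.h.p. Since $\mathcal A_K\subset\mathcal A_{K_p}$ for large $p$, the maximal $\widehat q$ is at least $q-o_P(1)$. Theorem 1 completes the proof. ∎

### A.4. Proof of Lemma 1

Restricted to $\gamma^\perp$, the data matrix of a block is $D^{1/2}Z$, where $D=\operatorname{diag}(w_i)$ and $Z$ has standard normal entries. The compression of $S$ to $\gamma^\perp$ is $Z^\top DZ/N$. Silverstein and Bai (1995) show that its spectral distribution converges to the law $\mu$ in (3), with no moment condition on $w$. The same then holds for $S$. Silverstein and Choi (1995) show that $s$ extends continuously to $(0,\infty)$, where $\mu$ has density $\operatorname{Im}s/\pi$.

Letting $z\uparrow0$ in (3) gives $\mu(\{0\})=1-b$. This is also the limiting fraction of zero eigenvalues of $S$. Dividing (3) by $s$ and taking imaginary parts gives
$$\operatorname{Im}z=\frac{\operatorname{Im}s}{|s|^2}\,(1-\beta E|\tau|^2). \tag{9}$$
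Hence $\beta E|\tau|^2\le1$, with equality on $U$. By Fatou's lemma, the bound holds on all of $(0,\infty)$. It makes $\tau$ uniformly integrable, so $\Psi$ is bounded and extends continuously to $(0,\infty)$.

**The limit $\nu$.** Fix $y>0$, and put $W=yD^{1/2}(D^{1/2}ZZ^\top D^{1/2}/N+y)^{-1}D^{1/2}$. Schur complements give
$$\gamma^\top(S+y)^{-1}\gamma=\frac1{y+\eta^\top W\eta/N},\qquad \frac1{W_{ii}}=\frac1{w_i}+\frac1Nz_i^\top(S_{(i)}+y)^{-1}z_i .$$
Here $z_i$ is the $i$th row of $Z$, and $S_{(i)}$ is $Z^\top DZ/N$ with that row omitted. Given the labels $(w_i,\vartheta_i)$, the $\eta_i$ are independent $N(0,1+\vartheta_i)$ variables, independent of $Z$.

By concentration of normal quadratic forms, the last term tends to $s(-y)/\beta>0$, uniformly in $i$. So the $W_{ii}$ are uniformly bounded w.h.p. Since $0\preceq W\preceq D$, we have $\|W\|\le k+\sum_{w_i>k}W_{ii}$ for every $k$. Thus $\|W\|=o_P(N)$, and the conditional variance of $\eta^\top W\eta/N$ tends to zero. Therefore
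$$\gamma^\top(S+y)^{-1}\gamma\to\Big\{y+E\frac{(1+\vartheta)\beta w}{\beta+ws}\Big\}^{-1}=\frac s{1+\Psi}\Big|_{z=-y}.$$
The limit is asymptotic to $1/y$ as $y\to\infty$. So the spectral measure of $S$ at $\gamma$ converges weakly to a probability measure $\nu$ with transform $s_\nu=s/(1+\Psi)$.

The mass at zero also converges. If $\beta\ge1$, then $\nu(\{0\})\le\mu(\{0\})=0$, and weak convergence suffices. If $\beta<1$, the mass is $\{1+\eta^\top(ZZ^\top)^{-1}\eta\}^{-1}$. The quadratic form has the law of $\|\eta\|^2$ divided by an independent chi-squared variable with $p-N$ degrees of freedom. The mass therefore tends to $(1-\beta)/(1+\beta E\vartheta)$, which equals $\nu(\{0\})$.

**The density ratio.** The computation leading to (9) also gives, for $\operatorname{Im}z>0$,
$$\operatorname{Im}s_\nu=\frac{1+\beta E(\vartheta|\tau|^2)}{|1+\Psi|^2}\operatorname{Im}s .$$
On $U$ we have $1+\Psi\ne0$, because either $\operatorname{Im}\Psi>0$ or $\Psi\equiv0$. Stieltjes inversion gives $d\mu=\varphi\,d\nu$ on $U$, and hence everywhere.

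Near any $x>0$ with $1+\Psi(x)\ne0$, the same identity bounds $\nu$ by a multiple of $\mu$. So the points of $(0,\infty)\setminus U$ at which $1+\Psi\neq0$ form a $\nu$-null set. At a zero of $1+\Psi$, the function $\varphi$ is continuous, because $0\le\varphi\le|1+\Psi|^2$. Thus $\varphi$ is bounded and $\nu$-a.e. continuous on $(0,\infty)$. The stated limits follow from weak convergence and the convergence of the masses at zero. ∎

### A.5. The information in one block

Let $\sigma$ now denote the uniform probability on the unit sphere. We will use the following importance sampling identity. Let $x=x_0+C^{1/2}\zeta/\sqrt p$ with $\zeta\sim N(0,I)$ and $C\succ0$. Let $\mathcal D$ be the density of $x$ relative to $N(0,I/p)$. Then
$$E\frac{F(x/\|x\|)}{\mathcal D(x)}=\int F\,d\sigma,\qquad \frac2p\log\mathcal D(x)=-\frac{\log\det C}p-\frac{\|\zeta\|^2}p+\|x\|^2. \tag{10}$$

Let $\mathcal O$ consist of the matrix $S$ of one block and its labels $(w_i,\vartheta_i)$. Let $\pi(\cdot\mid\mathcal O)$ be the posterior density of $\gamma$ relative to its prior $\sigma$. Put $\mathcal K=\int\log\varphi\,d\mu$. This is finite, since $\varphi$ is bounded and $\int\varphi^{-1}d\mu\le1$.

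**Lemma 6.** *Under (M), $\frac2p\log\pi(\gamma\mid\mathcal O)\le\mathcal K+o_P(1)$.*

To prove this, we transform the data so that $S$ is unchanged and the signal moves to a new random direction. The rotation is spread slowly over many planes, so it costs little likelihood. This device comes from the spin-wave proofs of the theorem of Mermin and Wagner (1966).

*Proof.* **Step 1: a change of variables.** Given the labels and the spike direction $v$, the $N\times p$ data matrix $X$ has density
$$f(X\mid v)\propto\exp\{-\tfrac N2(\operatorname{tr}M-v^\top M'v)\},$$
where
$$M=\frac1N\sum_i\frac{X_iX_i^\top}{w_i},\qquad M'=\frac1N\sum_i\frac{\vartheta_i}{1+\vartheta_i}\frac{X_iX_i^\top}{w_i}.$$
We have $0\preceq M'\preceq M$. Also $\|M\|\le C_0$ w.h.p., with $C_0$ depending only on $\beta$ and $\bar\vartheta$.

The likelihood of $S$ is $L(v)=\int f(OX\mid v)\,dO$, where $dO$ is Haar measure on the $N\times N$ orthogonal matrices. Given $(\mathcal O,\gamma)$, the matrix $X$ has density $f(\cdot\mid\gamma)/L(\gamma)$ on this orbit.

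Let $x$ be as in (10), with $x_0$ and $C$ determined by $(S,\gamma)$, and with $\zeta$ independent of everything else. Put $v'=x/\|x\|$. Let $T=T(S,\gamma,x)$ be any matrix with $T^\top ST=S$. Then $XT$ lies on the orbit of $X$. Averaging first over the orbit and then over $x$ gives
$$E\Big\{\frac{f(XT\mid v')}{f(X\mid\gamma)\,\mathcal D(x)}\,\Big|\,\mathcal O,\gamma\Big\}=\frac{\int L\,d\sigma}{L(\gamma)}=\frac1{\pi(\gamma\mid\mathcal O)}.$$
By Markov's inequality,
$$\frac2p\log\pi(\gamma\mid\mathcal O)\le\frac2p\log\mathcal D(x)+\frac Np\Big\{\operatorname{tr}(T^\top MT-M)+\gamma^\top M'\gamma-(Tv')^\top M'Tv'\Big\}+o_P(1). \tag{11}$$

**Step 2: the choice of $x$.** Let $\mathcal I\subset U$ be a finite union of nondegenerate compact intervals. Put $\mathcal J=(0,\infty)\setminus\mathcal I$ and $\delta=\mu(\mathcal J)$. Let $h=1/\varphi$ on $\mathcal I\cup\{0\}$ and $h=1$ on $\mathcal J$. Take
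$$x=1_{\mathcal J}(S)\gamma+h(S)^{1/2}\zeta/\sqrt p .$$
By Lemma 1 and (10),
$$\|x\|^2\to1+\delta,\qquad \frac2p\log\mathcal D(x)\to\int_{\mathcal I\cup\{0\}}\log\varphi\,d\mu+\delta. \tag{12}$$

**Step 3: the choice of $T$.** Let $P_0,P_1,\dots$ be the orthonormal polynomials of the measure $t\,1_{\mathcal I}(t)\,d\nu(t)$. In their three-term recurrence, let $b_k$ be the coefficient linking $P_k$ and $P_{k+1}$, so that $|b_k|\le\max\mathcal I$. Fix $d$, and for $0\le k\le d$ put
$$e_k=P_k(S)S^{1/2}1_{\mathcal I}(S)\gamma,\qquad e_k'=P_k(S)S^{1/2}1_{\mathcal I}(S)x .$$
Let $\mathbf E=[e_0,e_0',\dots,e_d,e_d']$. Since $h\,d\mu=d\nu$ on $\mathcal I$, Lemma 1 gives $\mathbf E^\top\mathbf E\to I$. Define the orthogonal matrix
$$V=\exp\Big\{\sum_{k<d}\frac\pi2\Big(1-\frac kd\Big)(e_ke_k'^\top-e_k'e_k^\top)\Big\}.$$
Let $T=S^{-1/2}VS^{1/2}$ on the range of $1_{\mathcal I}(S)$, and let $T=I$ on its orthogonal complement. Then $T^\top ST=S$.

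We have $Ve_0'=e_0+o_P(1)$, and so $T1_{\mathcal I}(S)x=1_{\mathcal I}(S)\gamma+o_P(1)$. The component of $Tx-\gamma$ in the range of $S$ therefore has squared norm $\delta+o_P(1)$. Since $M'$ vanishes on the null space of $S$,
$$|\gamma^\top M'\gamma-(Tv')^\top M'Tv'|\le C_1\sqrt\delta+o_P(1), \tag{13}$$
where $C_1$ depends only on $C_0$.

**Step 4: the cost of the rotation.** Let $\widetilde M$ be $S^{-1/2}MS^{-1/2}$ compressed to the range of $1_{\mathcal I}(S)$. Its norm is at most $C_0/\min\mathcal I$ w.h.p., and
$$\operatorname{tr}(T^\top MT-M)=\operatorname{tr}\{\widetilde M(VSV^\top-S)\}.$$
The matrix $S$ acts on both sequences $(e_k)$ and $(e_k')$ by the same three-term recurrence. Expanding the exponential therefore gives $VSV^\top-S=\mathbf E\Phi\mathbf E^\top$, where $\Phi$ is a fixed continuous function of $\mathbf E^\top\mathbf E$.

At $\mathbf E^\top\mathbf E=I$, the only nonzero $2\times2$ blocks of $\Phi$ are those in positions $(k,k+1)$ and their transposes. Block $(k,k+1)$ equals $b_k(\mathrm{Rot}-I_2)$, where $\mathrm{Rot}$ is the plane rotation by $\pi/(2d)$.

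The sine entries multiply terms of the form $e_k^\top\widetilde Me_l'$. Given the data and $\gamma$, these are linear forms in $\zeta/\sqrt p$ with bounded coefficient vectors, so they tend to zero. There are $O(d)$ cosine entries, each of size $O(d^{-2})$. Hence
$$|\operatorname{tr}(T^\top MT-M)|\le C_{\mathcal I}/d+o_P(1). \tag{14}$$
Insert (12)–(14) in (11). Let $d\to\infty$, and then let $\mathcal I$ increase to $U$, so that $\delta\to0$. ∎

### A.6. Proofs of Theorem 2 and Corollary 3

We first prove part (b). Write $q=q_m(H)$. For a symmetric matrix $B$, put $\mathcal Z(B)=\int e^{-pv^\top Bv/2}\sigma(dv)$. If $B\succ0$, then $\int(v^\top Bv)^{-p/2}d\sigma=(\det B)^{-1/2}$. Together with $e^{-t}\le1/(et)$, this gives
$$\mathcal Z(B)\le e^{-p/2}(\det B)^{-1/2}. \tag{15}$$

**Step 1: a tractable substitute for the model.** Let
$$\widetilde\pi(v\mid S)=e^{-pv^\top\varphi(S)v/2}\big/\mathcal Z\{\varphi(S)\}.$$
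By Lemma 1, $\gamma^\top\varphi(S)\gamma\to1$. Applying (15) to $\varphi(S)+\delta I$ and letting $\delta\downarrow0$ gives $\frac2p\log\widetilde\pi(\gamma\mid S)\ge\mathcal K-o_P(1)$.

Let $P_1$ be the marginal law of the observation $\mathcal O_j$ from one block. The joint law of $(\gamma,\mathcal O_1,\dots,\mathcal O_m)$ is
$$P=\sigma(dv)\prod_j\pi(v\mid\mathcal O_j)P_1(d\mathcal O_j).$$
Define $\widetilde P$ by replacing $\pi$ with $\widetilde\pi$. Since $P_1$ is rotation invariant, $\int\widetilde\pi(v\mid S)\,dP_1$ does not depend on $v$, and so equals one. Thus $\widetilde P$ is a probability measure.

By Lemma 6, $\log(dP/d\widetilde P)\le o_P(p)$ under $P$. It follows that
$$\widetilde P(\mathcal E_n)\le e^{-\epsilon p}\ \text{ for some }\epsilon>0\quad\Longrightarrow\quad P(\mathcal E_n)\to0. \tag{16}$$
Under $\widetilde P$, the posterior density of $\gamma$ given all the blocks is $e^{-pv^\top Bv/2}/\mathcal Z(B)$, where
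$$B=\sum_j\varphi(S_j)-(m-1)I .$$

**Step 2: the spectrum of $B$ under $P$.** We show that the spectral distribution of $B$ converges to a law $\mu_B$, that its spectral measure at $\gamma$ converges to a law $\nu_B$, and that
$$\mu_B\text{ and }\nu_B\text{ are supported in }[0,\infty),\qquad \int\frac{d\mu_B(x)}x=1-q,\qquad\nu_B(\{0\})=q. \tag{17}$$

For $t>0$, put
$$g(t)=\int\frac{d\mu}{\varphi+t},\qquad z(t)=(m-1)\Big\{\frac1{g(t)}-1\Big\}-mt,\qquad F_j=\frac{\{\varphi(S_j)+t\}^{-1}}{g(t)}-I .$$
Because $d\mu=\varphi\,d\nu$, we have $\int(\varphi+t)^{-1}d\nu=(1-g)/t$. Lemma 1 gives $\operatorname{tr}(F_j)/p\to0$ and $\gamma^\top F_j\gamma\to y=(1-g)/(tg)-1$.

Let $\mathcal W$ be the sum of all alternating products of the $F_j$, including the empty product $I$. For large $t$ it converges in norm. Its part $\mathcal W_j$ beginning with $F_j$ satisfies $\mathcal W_j=F_j(\mathcal W-\mathcal W_j)$. Solving these equations gives
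$$\mathcal W=\Big\{\sum_j(I+F_j)^{-1}-(m-1)I\Big\}^{-1}=g^{-1}\{B-z(t)\}^{-1}.$$
By (I) and Lemma 4(b), for large $t$,
$$\frac1p\operatorname{tr}\{B-z(t)\}^{-1}\to g(t),\qquad\gamma^\top\{B-z(t)\}^{-1}\gamma\to\frac{g(1+y)}{1-(m-1)y}=\frac{1-g(t)}{-z(t)}. \tag{18}$$
Since $B$ is bounded, this proves that $\mu_B$ and $\nu_B$ exist.

Under the substitution $t=q'/\{\kappa(1-q')\}$, we have $g(t)=(1-q')G(q')$, and $z(t)$ has the sign of $1-G(q')$. Let $t_*$ correspond to $q'=q$. Then $z<0$ on $(t_*,\infty)$, while $z(t_*+)=0$ and $g(t_*+)=1-q$. When $q=0$, this uses $G(0)=1$.

The function $1/g$ is a harmonic mean of affine functions, so $z$ is concave. Hence $z'<0$ on $(t_*,\infty)$, and $z$ maps this interval onto $(-\infty,0)$. Both transforms in (18) therefore continue analytically along $(-\infty,0)$. The left endpoint of the support of a measure is a singularity of its Stieltjes transform, so both supports lie in $[0,\infty)$. Letting $t\downarrow t_*$ in the two limiting formulas gives (17).

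**Step 3: spherical caps have exponentially small posterior mass.** This is a rank-one spherical integral calculation; compare Guionnet and Maïda (2005). Write $B=B_+-B_-$ for the positive and negative parts, and put $\ell=\int\log x\,d\mu_B$. By (17), $\ell$ is finite.

If $q>0$, (17) shows that the bottom eigenvector $u_0$ of $B$ satisfies $u_0^\top B_+u_0\to0$. Apply (10) with $x_0=\sqrt q\,u_0$ and $C=(B_++\delta I)^{-1}$. As $p\to\infty$ and then $\delta\downarrow0$,
$$\|x\|^2\to1,\qquad x^\top B_+x\to1,\qquad\frac2p\log\mathcal D(x)\to\ell .$$
Therefore
$$\frac2p\log\mathcal Z(B)\ge\frac2p\log\mathcal Z(B_+)\ge-1-\ell-o_P(1).$$

For a unit vector $u$, let $\mathcal C_u=\{v:(u^\top v)^2>q+\varepsilon,\ v^\top B_-v\le\delta\}$. Fix $k>0$, and put $B'=B_++\delta I+k(I-uu^\top)$. On $\mathcal C_u$,
$$v^\top Bv\ge v^\top B'v-2\delta-k(1-q-\varepsilon).$$
Also $\det B'\ge\frac\delta{k+\delta}\det(B_++kI)$. By (15), the $\widetilde P$-posterior mass $Q(\mathcal C_u)$ satisfies, uniformly in $u$,
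$$\frac2p\log Q(\mathcal C_u)\le k(1-q-\varepsilon)+2\delta-\int\log(1+k/x)\,d\mu_B+o_P(1).$$
By (17), the integral is $k(1-q)+o(k)$ as $k\downarrow0$. Choose $k$ and then $\delta$ small enough to make the limit on the right negative.

There is thus an event $\mathcal G$, determined by the observations, with $P(\mathcal G)\to1$ and with $\sup_uQ(\mathcal C_u)$ exponentially small on $\mathcal G$. For any estimator $\widetilde\gamma$, (16) gives $P(\mathcal G,\ \gamma\in\mathcal C_{\widetilde\gamma})\to0$. Finally, $\gamma^\top B_-\gamma\to0$ by (17). This proves (b).

**Proof of (a).** Put $u(x)=\mu((x,\infty))$ for $x>0$. Since $\mu$ has no atoms in $(0,\infty)$, the relative rank of a positive eigenvalue $x$ of $S_j$ is $u(x)+o_P(1)$, uniformly. By Lemma 1, $\nu_{n,j}$ converges to the measure $\nu^\sharp$ obtained by mapping $\nu$ through $u$ and spreading its atom at zero uniformly over $(b,1]$. The same operation sends $\mu$ to Lebesgue measure.

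The map $u$ is one-to-one except on intervals outside $U$, where $\varphi=0$. So the function $r$ of Lemma 3 can be written as a function of the rank. Every $q'\in(0,q)$ is therefore attainable for $(\mathrm{Leb},\nu^\sharp)$. Lemma 5, applied conditionally on the $\nu_{n,j}$, gives an overlap of at least $q-o_P(1)$. Part (b) gives the matching upper bound. ∎

**Proof of Corollary 3.** PCA is partition-based, so $q_{\rm pca}\le q_m(H)$ by Theorem 2(b). For normal data, the posterior density of $\gamma$ is proportional to $\exp(k\,v^\top\sum_jS_jv)$ for some $k>0$. Its second-moment matrix is diagonal in the eigenbasis of $\sum_jS_j$, with the largest entry at the leading eigenvector. Hence PCA maximizes the expected overlap, and Theorem 2(a) gives $q_m(H)\le q_{\rm pca}$. ∎

### A.7. Proofs for Section 3

**Proof of Lemma 2.** Condition on the radii, and write $S_j=\Sigma^{1/2}W\Sigma^{1/2}$. The matrix $W$ is orthogonally invariant. Almost surely it has rank $\min(N,p)$, its positive eigenvalues are simple, and none of their eigenvectors is orthogonal to $\gamma$.

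For $0\le t\le\log\lambda$, let $S(t)=e^{t\gamma\gamma^\top/2}We^{t\gamma\gamma^\top/2}$. Its positive eigenvalues are those of $W+(e^t-1)W^{1/2}\gamma\gamma^\top W^{1/2}$, so they remain simple by strict interlacing. Let $s_k$ and $u_k$ be the ordered eigenvalues and eigenvectors of $S(t)$. For $i\le\min(N,p)$, put $A(t)=\sum_{k\le i}(\gamma^\top u_k)^2$.

Since $S'=(\gamma\gamma^\top S+S\gamma\gamma^\top)/2$, first-order perturbation theory gives
$$A'(t)=\sum_{k\le i<l}\frac{s_k+s_l}{s_k-s_l}(\gamma^\top u_k)^2(\gamma^\top u_l)^2\ \ge\ A(t)\{1-A(t)\}.$$
The odds $A/(1-A)$ are therefore multiplied by at least $\lambda$. That is,
$$A(\log\lambda)\ge\frac{\lambda A(0)}{1+\theta A(0)} .$$
Whatever the radii, $A(0)$ is distributed as the sum of the first $i$ squared coordinates of a uniform unit vector. Hence $A(0)=i/p+o_P(1)$, uniformly in $i$. ∎

**Proof of Theorem 4(a).** Let $0<q<q_m^*$. Model (E) satisfies (I), so we may condition on the $\nu_{n,j}$ and work with canonical models. By Lemmas 2 and 5 and weak compactness, it suffices to prove the following: $q$ is attainable for $(\mathrm{Leb},\nu)$ whenever $\nu([0,u])\ge\lambda u/(1+\theta u)$ for all $u\le b$.

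Consider testing Lebesgue measure against $\nu_*$. The density $1/\varphi_*$ is nonincreasing, so the best power at level $u$ is $\nu_*([0,u])$. This equals $\lambda u/(1+\theta u)$ on $[0,b]$ and is linear on $[b,1]$. The best power against $\nu$ is at least as large on $[0,b]$ by assumption, and on $[b,1]$ by concavity.

Blackwell (1953) proved that if one pair of distributions has at least the power of another at every level, then some Markov kernel maps the first pair to the second. So there is a kernel $\mathsf K$ that maps $\mathrm{Leb}$ to $\mathrm{Leb}$ and $\nu$ to $\nu_*$. By Lemma 3, some $r_*$ satisfies (6) for $(\mathrm{Leb},\nu_*)$. Put $r(u)=\int r_*(u')\,\mathsf K(u,du')$. Then $r$ has the same two means as $r_*$, and by Jensen's inequality its second moments are no larger. Hence $r$ satisfies (6) for $(\mathrm{Leb},\nu)$. ∎

**Proof of Theorem 4(b).** Put $\psi(z)=1+zs(z)=\int x(x-z)^{-1}d\mu(x)$. By (3), (4) and (9), we have $|\psi|\le\sqrt\beta$, and $\varphi=|1+\theta\psi|^2/\lambda$ on $U$. For the law $H_L$,
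$$\psi=\frac\beta L\{\log(\beta+e^Ls)-\log(\beta+s)\},$$
so $0\le\operatorname{Im}\psi\le\pi\beta/L$ on the upper half-plane and on $U$.

For an integer $k\ge0$, the function $\psi^{k+1}$ is bounded and analytic off $[0,\infty)$. Cauchy's formula gives
$$\psi(-y)^{k+1}-\psi(-y')^{k+1}=\frac1\pi\int_0^\infty\operatorname{Im}\{\psi(x)^{k+1}\}\Big(\frac1{x+y}-\frac1{x+y'}\Big)dx .$$
We have $\psi(0-)=b$ and $\psi(-\infty)=0$. On $(0,\infty)$, $d\mu=\operatorname{Im}\psi\,dx/(\pi x)$. Letting $y\downarrow0$ and $y'\uparrow\infty$, dominated convergence gives
$$b^{k+1}=\int_U\frac{\operatorname{Im}(\psi^{k+1})}{\operatorname{Im}\psi}\,d\mu=(k+1)\int_U(\operatorname{Re}\psi)^k\,d\mu+O(1/L).$$
Thus, as $L\to\infty$, the image of $\mu|_U$ under $\psi$ converges to Lebesgue measure on $[0,b]$. The remaining mass $1-b$ of $\mu$ is at zero, and $\varphi(0)=1+\theta b$ when $b<1$.

Consequently $G(q)\to G_*(q)$ for every $q\in(0,1]$. Lemma 3 now gives $q_m(H_L)\to q_m^*$. ∎

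**Proof of Theorem 4(c).** Part (a) gives the lower bound. The mixture $H_L$ belongs to (E), and the infimum over $\gamma$ is at most the average over $\gamma$. By Theorem 2(b), the upper limit is at most $q_m(H_L)$ for every $L$. Now apply part (b). ∎

**Proof of Corollary 5.** The left side of the first display in the corollary equals $\int_0^1\varphi_*^{-2}du=1+\chi^2$. The criterion therefore follows from Lemma 3. The left side tends to infinity with $\lambda$, and for $b=1$ it equals $1+\theta^2/(3\lambda)$.

For large $m$ we have $b=1/(mc)$. For fixed $q\in(0,1]$, expansion in $1/m$ gives
$$m\{G_*(q)-1\}\to q\Big\{1-\frac{\theta^2(1-q)}{c(1+\theta q)}\Big\}.$$
The limit is negative for $0<q<q_{\rm pca}$ and positive for $q>q_{\rm pca}$. Hence $q_m^*\to q_{\rm pca}$. ∎

**Proof of Theorem 6.** Apply Lemma 1 to the pooled matrix $S$, with $\beta=1/c$. By Section A.4, an atom of $\nu$ at $x>0$ requires $1+\Psi(x)=0$. This is impossible for $x\in U$. It is also impossible when $s(x)\ge0$, since then $\Psi(x)\ge0$. If $s(x)<0$, the density of $w$ is positive near $-\beta/s(x)$. Then $E|\tau|^2=\infty$, which contradicts $\beta E|\tau|^2\le1$. So $\nu$ has no atoms in $(0,\infty)$.

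The posterior of $\gamma$ is invariant under every orthogonal matrix that commutes with $S$. Hence $E(\gamma\gamma^\top\mid S)$ is scalar on each eigenspace of $S$. With $P$ ranging over the eigenprojections of $S$,
$$E(\widetilde\gamma^\top\gamma)^2\le E\max_P\frac{\|P\gamma\|^2}{\operatorname{rank}P}.$$
The maximum over the positive eigenvalues tends to zero, since $\nu$ has no atoms there. For the null space, either its dimension tends to infinity (when $c>1$) or $\nu(\{0\})=0$ (when $c\le1$). Bounded convergence completes the proof. ∎
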